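\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Smp}{\mathsf{S}}
\newcommand{\gap}{\text{NE-gap}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sig}{sig}

\title{Two Sharp Thresholds for Exploration in\\ Decentralized Diffusion Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized diffusion policy learning (DDPL) retrains each agent's policy on its own reweighted samples, so the policy passes through a finite-step sampler in every epoch. We ask what these passes do when score matching is perfect. The answer depends on the variance of the denoising noise. We interpolate geometrically between the posterior variance ($\theta=0$) and the variance chosen in DDPL ($\theta=1$). On every finite action set, exploration has a sharp threshold at $\theta=1/3$. Below it, every deterministic policy is a trap, whatever the rewards. Above it, every action keeps a probability bounded away from zero. Optimality has a second threshold at $\theta=1/2$. Between the thresholds, DDPL can explore forever and still keep a constant Nash gap. Above $1/2$, every limit policy has Nash gap $O(h/\eta)$, uniformly in the numbers of agents and states. Here $h$ is the sampler's step in log signal-to-noise ratio and $\eta$ is the learning rate. The results hold for small $h$ and for $\eta$ of order between $h$ and $h^{5/6}$. They follow from an expansion of the sampler's relative error that stays valid for probabilities as small as $\exp(-h^{-1/5})$.
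\end{abstract}

\section{Introduction}
Decentralized softmax policy gradient (DecSPG) multiplies each agent's policy by the exponential of a critic \cite{zmd}. Zhang, Balim and Li \cite{zbl} show that a Gaussian approximation of this update can stop exploring. Their alternative, DDPL, represents the policy by a denoising diffusion probabilistic model (DDPM) \cite{ho} and fits it to importance-weighted samples from the previous policy.

Those samples come from a discretized reverse process. Even with unlimited data and an ideal network, DDPL therefore alternates a softmax update with a slightly biased sampler. Existing analyses bound the size of this bias and propagate it as an error \cite{zbl,sfac}. Work on recursively trained diffusion models also treats discretization as a perturbation \cite{khelifa}. First-order expansions of the bias are available for smooth test functions \cite{talay,hurault}, and the choice of solver is known empirically to affect diversity on discrete data \cite{shabalin}.

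Exploration requires different information. It concerns actions whose probability can be far below any additive error bound, and it depends on whether the sampler raises or lowers that probability. The Nash guarantees in \cite[Theorems C.1 and C.2]{zbl} divide by the smallest probability that the greedy actions ever receive, and leave this quantity uncontrolled. For exact multiplicative updates, recovering neglected actions can take exponential time \cite{aps}. This suggests a question: \emph{does the sampler inside DDPL protect rare actions, or remove them?}

Both happen, and the reverse variance decides which. The two endpoints of our family of variances bracket the likelihood-optimal choice \cite{bao}, and geometric interpolation of variances goes back to \cite{nichol}. All members of the family sample correctly as $h\to0$. As parts of a learning algorithm, they fall into three phases.

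\begin{center}
\begin{tabular}{lccc}
\toprule
 & $0\le\theta<1/3$ & $1/3<\theta<1/2$ & $1/2\le\theta\le1$\\
\midrule
Every action stays explored & no & yes & yes\\
Every limit is nearly Nash when $\eta/h$ is large & no & no & yes\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Contributions.} We work with finite action sets, as do the Nash guarantees in \cite{zbl}, and our assumptions cover the noise schedule analyzed there.
\begin{itemize}
\item First (Section \ref{sec:rare}), we compute the relative bias of the sampler at a rare action. It is proportional to the action's surprisal. The coefficient is $\theta-1/3$ when the posterior reaches the action in one jump, and approaches $\theta-1/2$ along a long chain of small jumps.
\item Then (Sections \ref{sec:third} and \ref{sec:half}), we prove both thresholds. For $\theta>1/2$, which includes the sampler of \cite{zbl}, the Nash gap of a limit policy is $O(h/\eta)$. This order is tight. The bound involves neither the probability of greedy actions nor a distribution mismatch coefficient.
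\item Finally (Section \ref{sec:multi}), we study one-shot games with two actions per agent, started from uniform policies. For $\theta>1/3$, DDPL reaches an $\epsilon$-Nash equilibrium in $\mathrm{poly}(n,1/\epsilon)$ epochs. For $\theta<1/3$, it fails forever in a game that exact DecSPG solves.
\end{itemize}

\textit{Notations.} The surprisal of an action is $\lambda_p(a)=\log(1/p(a))$. We write $\sig$ for the logistic function and $\logit$ for its inverse. Constants $c,C>0$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\theta$, the action set, and the constant $c_0$ in Assumption \ref{as:sch}. Every result assumes that $h$ is smaller than a constant of this kind.

\section{Preliminaries}
\subsection{Cooperative Multi-Agent Reinforcement Learning}
There are $n$ agents, finitely many states, a common reward in $[0,1]$, and a discount factor $\gamma\in[0,1)$. Each agent chooses from a finite set $\A\subset\mathbb{R}^d$ with $|\A|\ge2$. For a product policy $\pi$, let $J(\pi)$ be the expected discounted return. Let $\bar Q_i^\pi(s,a)$ be the action value of agent $i$ averaged over the other agents, and let $\bar A_i^\pi(s,a)=\bar Q_i^\pi(s,a)-V^\pi(s)$. The performance difference lemma \cite{kakade} states that
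\begin{equation}\label{eq:pdl}
J(\pi_i',\pi_{-i})-J(\pi)=\frac{1}{1-\gamma}\,\E\big[\bar A_i^\pi(s,a)\big],
\end{equation}
where $(s,a)$ follows the normalized discounted occupancy measure of agent $i$ under $(\pi_i',\pi_{-i})$. The maximum of the left side over $i$ and $\pi_i'$ is $\gap(\pi)$. A \emph{one-shot game} has one state and $\gamma=0$.

\subsection{A Family of DDPM Samplers}
Given $\beta_1,\dots,\beta_H$, put $\alpha_\tau=1-\beta_\tau$ and $\bar\alpha_\tau=\prod_{l\le\tau}\alpha_l$. For a distribution $p$ on $\A$, let $s_\tau$ be the score of $\sqrt{\bar\alpha_\tau}\,a+\sqrt{1-\bar\alpha_\tau}\,\xi$, where $a\sim p$ and $\xi\sim\mathcal N(0,I)$. For $\theta\in[0,1]$, the sampler draws $a_H\sim\mathcal N(0,I)$ and runs
\begin{equation}\label{eq:ddpm}
a_{\tau-1}=\frac{a_\tau+\beta_\tau s_\tau(a_\tau)}{\sqrt{\alpha_\tau}}+\sigma_\tau\xi_\tau,\qquad
\sigma_\tau^2=\Big(\frac{\beta_\tau}{\alpha_\tau}\Big)^{\theta}\Big(\frac{1-\bar\alpha_{\tau-1}}{1-\bar\alpha_\tau}\beta_\tau\Big)^{1-\theta},
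\end{equation}
with independent standard Gaussian $\xi_\tau$ and the convention $0^0=1$. It returns the point of $\A$ nearest to $a_0$. We denote the output law by $\Smp(p)$. The case $\theta=0$ is the posterior variance of \cite{ho}, and $\theta=1$ is the sampler of \cite{zbl}.

All distributions below have full support. The map $\Smp$ preserves this, because the posterior mean ranges over the relative interior of the convex hull of $\A$.

For $0\le j<H$, let $t_j=\bar\alpha_{H-j}/(1-\bar\alpha_{H-j})$ be the signal-to-noise ratio, and let $h_j=\log(t_{j+1}/t_j)$ for $j<H-1$.

\begin{assumption}\label{as:sch}
The schedule satisfies $h^{c_0}\le t_0\le h^3$, $t_{H-1}\ge1/h$, and $|h_j-h|\le c_0h\big(h+\frac1{1+t_j}\big)$ for all $j$.
\end{assumption}

We call the schedule \emph{geometric} if $h_j=h$ for all $j$. The schedule in the theory of \cite{zbl} satisfies the assumption with $h$ of order $\log H/H$ (Lemma \ref{lem:sch}).

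\subsection{DDPL with Exact Scores}
Over an unrestricted function class, the population minimizer of importance sampling score matching is the score of the reweighted sampling distribution. For each agent and state, ideal training therefore gives
\begin{equation}\label{eq:ddpl}
p^k(a)\propto\pi^{k-1}(a)\,e^{g^k(a)},\qquad \pi^k=\Smp(p^k).
\end{equation}
Exact DecSPG is the same recursion with $\Smp$ replaced by the identity.

\begin{assumption}\label{as:B}
There is $B\in[1,h^{-1/6}]$ such that $\max_ag^k(a)-\min_ag^k(a)\le Bh$ for all $k$.
\end{assumption}

With \emph{exact critics}, $g^k=\frac{\eta}{1-\gamma}\bar Q_i^{\pi^{k-1}}(s,\cdot)$, and we take $B=\eta/((1-\gamma)^2h)$. Thus $B$ measures the reward signal in units of the sampler's step. Both assumptions are in force throughout.

\section{What the Sampler Does to a Rare Action}\label{sec:rare}
\subsection{An Expansion of the Relative Error}
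We use the stochastic localization description of diffusion models \cite{eldan,montanari}. Under $\PP_a$, let $Y_t=ta+W_t$, where $W$ is a standard Brownian motion. An observer with prior $p$ has posterior $w_b(t)\propto p(b)\exp(b\cdot Y_t-t|b|^2/2)$, whose covariance we call $\Sigma_t$. Define
\begin{equation}\label{eq:D}
D(p,a)=\Big(\theta-\frac12\Big)\lambda_p(a)+\frac14\int_0^\infty t\,\E_a\tr(\Sigma_t^2)\,dt-\frac\theta2\int_0^\infty\E_a\tr\Sigma_t\,dt.
\end{equation}

\begin{theorem}\label{thm:exp}
Write $\lambda=\lambda_p(a)$. The last integral in \eqref{eq:D} is $O(\sqrt{1+\lambda})$, and $|D(p,a)|\lesssim(1+\lambda)^2$. If $\lambda\le h^{-1/5}$, then
\[
\log\frac{\Smp(p)(a)}{p(a)}=hD(p,a)+O\big(h\sqrt{1+\lambda}\big).
\]
For a geometric schedule, the error improves to $O\big(h^{3/2}(\lambda+\log(1/h))^3\big)$. For every $\lambda$, we have $\Smp(p)(a)\le2p(a)+\exp(-h^{-1/5})$.
\end{theorem}

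The constants do not depend on $p$. The first term of \eqref{eq:D} raises $p$ to the power $1-(\theta-\frac12)h$, as an entropy regularizer would. The second term is nonnegative and depends on the geometry of $\A$. With two actions, the terms combine into a closed form.

\begin{proposition}\label{prop:two}
If $|\A|=2$ and $p(a)=x$, then
\[
D(p,a)=\Big(\theta-\frac13\Big)\Big(\log\frac1x+\frac{1-x}{x}\log(1-x)\Big).
\]
\end{proposition}

\subsection{Where the Two Constants Come From}
Consider a sequence of distributions indexed by $L\to\infty$, with $\lambda_p(b)/L\to E_b\in[0,\infty]$ for every $b$. Fix $a$ with $0<E_a<\infty$. At time $t=Lu$, the posterior under $\PP_a$ concentrates on the actions that minimize
\[
e_b(u)=E_b+u|b-a|^2/2.
\]
We call the lower envelope of these lines \emph{simple} if exactly two lines attain it at each breakpoint $u>0$, and exactly one at every other $u\ge0$.

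\begin{proposition}\label{prop:rare}
(i) Suppose the envelope is simple and visits $b_0,b_1,\dots,b_q=a$ in this order. Let $\mu_j=(|b_{j-1}-a|^2-|b_j-a|^2)/2$. Then
\[
\frac{D(p,a)}{L}\to\sum_{j=1}^q(E_{b_j}-E_{b_{j-1}})\Big(\theta-\frac12+\frac{|b_j-b_{j-1}|^4}{24\mu_j^2}\Big).
\]
(ii) Suppose $E_a=1$ and every $E_b$ lies in $\{0\}\cup[1,\infty]$. Then $\liminf D(p,a)/L\ge\theta-1/3$, whether or not the envelope is simple.
\end{proposition}

For the last jump, $\mu_q=|b_q-b_{q-1}|^2/2$. Its coefficient is therefore $\theta-1/3$, whatever the distance or dimension. A short jump toward a distant target has coefficient close to $\theta-1/2$. So, for $1/3<\theta<1/2$, the sampler helps the rare actions that it reaches directly, while it can suppress those that lie behind many others.

\section{The Three Phases of DDPL}\label{sec:phases}
\subsection{Exploration: The Threshold $1/3$}\label{sec:third}
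The first result concerns one agent at one state. The functions $g^k$ are arbitrary, so it covers every game, every behavior of the other agents, and critic errors within Assumption \ref{as:B}.

\begin{theorem}\label{thm:third}
The iterates of \eqref{eq:ddpl} satisfy the following.
\begin{itemize}
\item[(a)] Let $\theta<1/3$. Fix any $b\in\A$ and put $\lambda_k=\min_{a\ne b}\lambda_{\pi^k}(a)$. If $\lambda_0\ge CB$, then
\[
\lambda_k\ge\min\big\{(1+ch)^k\lambda_0,\ \tfrac12h^{-1/5}\big\}\quad\text{for all }k.
\]
\item[(b)] Let $\theta>1/3$ and put $\Lambda_k=\max_a\lambda_{\pi^k}(a)$. If $\Lambda_0\le ch^{-1/5}$, then
\[
\Lambda_k\le C\big(B+(1-ch)^k\Lambda_0\big)\quad\text{for all }k.
\]
\end{itemize}
\end{theorem}

In (a), the action $b$ may be the worst one. All its competitors lose probability doubly exponentially fast until they are below $\exp(-h^{-1/5}/2)$, and they never recover. In (b), every action returns to probability at least $e^{-CB}$. For fixed $B$, neither the entrance to the trap nor the height of this floor depends on $h$.

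\subsection{Optimality: The Threshold $1/2$}\label{sec:half}
A floor does not ensure that a good action becomes popular. This requires the second threshold.

\begin{theorem}\label{thm:half}
Suppose the critics are exact.
\begin{itemize}
\item[(a)] Let $\theta\ge1/2$. Put $\zeta=1$ if $\theta>1/2$, and $\zeta=\sqrt B$ if $\theta=1/2$. Suppose all initial surprisals are at most $\Lambda_0\le ch^{-1/5}$. Then for all $i,s,a$, all $k\ge Ch^{-1}\log(1+\Lambda_0)$, and all $K\ge1$,
\begin{equation}\label{eq:window}
\frac1K\sum_{l=k}^{k+K-1}\frac{\bar A_i^{\pi^l}(s,a)}{1-\gamma}\le\frac C\eta\Big(\zeta h+\frac BK\Big).
\end{equation}
If $\pi^k\to\pi^\infty$, then $\gap(\pi^\infty)\le C\zeta h/\eta$. If $n=1$, the right side of \eqref{eq:window} also bounds the average of $\gap(\pi^l)$ over the window, without assuming convergence.
\item[(b)] Let $\theta<1/2$ with $\theta\ne1/3$. There is a single-agent one-shot game, depending only on $\theta$, with the following property. For every $B\ge C$, a nonempty open set of initial policies with $\Lambda_0\lesssim B$ gives $\gap(\pi^k)\ge c$ for all $k$. Moreover, DDPL has a fixed point with Nash gap at least $c$.
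\end{itemize}
\end{theorem}

Inequality \eqref{eq:window} bounds regret on every time window. Online learning obtains such bounds by deliberately mixing in a floor, as in fixed share \cite{hw}. Here the sampler supplies the floor.

The order $h/\eta$ cannot be improved. Take a single-agent one-shot game with two actions whose rewards differ by $h/\eta$. Theorem \ref{thm:third}(b) then applies with $B=1$, so the worse action keeps constant probability.

For $1/3<\theta<1/2$, the game in (b) has equally spaced actions on a line. The policy stays close to a geometric distribution, and the sampler cancels the reward advantage of the far end in every epoch.

\subsection{A Multi-Agent Example}\label{sec:multi}
With two actions there are no chains, and the two thresholds merge. We can then remove the convergence assumption from the positive result, and the special initialization from the negative one. For the latter, we use the one-shot game on $\{0,1\}^n$ with reward
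\begin{equation}\label{eq:game}
r(a)=\frac{1-a_1}{4}+\frac{1+a_1}{2}\prod_{i=2}^na_i.
\end{equation}
Agent $1$ should choose $1$ only after the others have coordinated. Under exact DecSPG from uniform policies, agents $2,\dots,n$ move steadily toward $1$. Agent $1$ eventually follows, and the team converges to the optimum.

\begin{theorem}\label{thm:multi}
Consider one-shot games with $\A=\{0,1\}$, exact critics, and uniform initial policies. Here $B=\eta/h$.
\begin{itemize}
\item[(a)] If $\theta>1/3$ and $\eta\le1/n$, then in every game
\[
\frac1K\sum_{k=0}^{K-1}\gap(\pi^k)\lesssim\frac1B+n\sqrt{\frac{B^3}{hK}}.
\]
\item[(b)] Let $\theta<1/3$, let the schedule be geometric, and let $B\ge C$. In the game \eqref{eq:game} with $n=\lceil2\log_2B\rceil$, we have $\gap(\pi^k)\ge1/10$ for all sufficiently large $k$.
\end{itemize}
\end{theorem}

For small $\epsilon$, take $B=1/\epsilon$ and $h=\min\{\epsilon^6,\epsilon/n\}$. Part (a) gives average gap $O(\epsilon)$ after $n^2/(h\epsilon^5)$ epochs, uniformly over games. Explicit entropy regularization is known to give polynomial rates \cite{cen}. Part (a) shows that DDPL needs no added regularizer to obtain one. Part (b) shows that a relative change of order $h$ in its noise variance destroys the guarantee.

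\section{Conclusions \& Limitations}
With perfect score matching, the long-run behavior of DDPL still depends on its sampler. Persistent exploration begins at $\theta=1/3$, and approximate optimality of all limits begins at $\theta=1/2$. The variance $\beta_\tau/\alpha_\tau$ chosen in \cite{zbl} lies above both thresholds, while the posterior variance lies below both.

\textbf{Limitations.} We assume finite action sets, exact scores, small $h$, and $B\le h^{-1/6}$. The experiments of \cite{zbl} lie outside this regime, and we report no simulations. Our constants depend on the size and geometry of $\A$, and we have not optimized the exponents. We do not settle the dynamics at exactly $\theta=1/3$. For general multi-agent games, we control window regret and limit policies but do not prove convergence.

\appendix
\section{Theoretical Results for Section \ref{sec:rare}}
Let $\delta$ be the smallest distance between two actions. For $x$ in the convex hull of $\A$, define
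\[
\ell_x(t,y)=\frac{\exp(x\cdot y-t|x|^2/2)}{\sum_bp(b)\exp(b\cdot y-t|b|^2/2)},\qquad w_b=p(b)\ell_b,\qquad m=\sum_bw_bb,\qquad\bar x=x-m.
\]
The posterior covariance is a sum over unordered pairs:
\begin{equation}\label{eq:pairs}
\Sigma=\sum_{\{b,b'\}}w_bw_{b'}(b-b')(b-b')^\top.
\end{equation}
Let $\PP=\sum_bp(b)\PP_b$. On paths up to time $t$, the density of $\PP_a$ with respect to $\PP$ is $\ell_a(t,Y_t)$. Under $\PP_a$,
\begin{equation}\label{eq:odds}
\log\frac{w_b}{w_{b'}}=\log\frac{p(b)}{p(b')}-\frac t2\big(|b-a|^2-|b'-a|^2\big)+(b-b')\cdot W_t.
\end{equation}

For the sampler, put $Y_{t_j}=t_ja_{H-j}/\sqrt{\bar\alpha_{H-j}}$ and $\Delta_j=t_{j+1}-t_j$. By Tweedie's formula, \eqref{eq:ddpm} becomes
\begin{equation}\label{eq:chain}
Y_{t_0}\sim\mathcal N\big(0,t_0(1+t_0)I\big),\qquad Y_{t_{j+1}}=Y_{t_j}+\Delta_j\,m(t_j,Y_{t_j})+\sqrt{e^{\theta h_j}\Delta_j}\;\xi_{H-j}.
\end{equation}
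We call this law $\QQ$. The last step is $a_0=m(t_{H-1},Y_{t_{H-1}})+\sigma_1\xi_1$, with $\sigma_1^2\le1/t_{H-1}\le h$.

\subsection{Proof of Theorem \ref{thm:exp}}
We sum local errors as in \cite{talay}, but we do so under $\PP_a$, which makes the error relative to $p(a)$. Define
\[
F_x=\tfrac12\tr\big[(\theta I-t\Sigma)(\bar x\bar x^\top-\Sigma)\big],\qquad f(t)=\E_aF_a(t,Y_t).
\]
Since $|\bar a|+\tr\Sigma\lesssim1-w_a$, the first two claims of the theorem follow from Lemma \ref{lem:post}.

Let $\Lambda\in[\log(1/h),2h^{-1/5}]$, and let $T=C_1\Lambda$ for a large constant $C_1$. Let $j_*$ be the first index with $t_{j_*}\ge T$. Then $t_{j_*}\le2T$, the quantity $hT^2$ is small, and $\Delta_j\lesssim hT$ for $j<j_*$.

\textbf{Step 1: One denoising step.} Fix $j<j_*$ and $Y_{t_j}=y$. Write $\Delta=\Delta_j$ and $v=Y_{t_{j+1}}-y-\Delta m$. Direct substitution gives
\[
\frac{\ell_x(t_{j+1},Y_{t_{j+1}})}{\ell_x(t_j,y)}=\frac{Z_x(v)}{N(v)},\qquad Z_x(v)=e^{\bar x\cdot v-\Delta|\bar x|^2/2},\qquad N=\sum_bw_bZ_b.
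\]
Let $\Gamma(\chi)$ be the mean of this ratio for $v\sim\mathcal N(0,\chi\Delta I)$, where $\chi\in[1,2]$. The functions $Z_x$, $N$ and $1/N$, and their derivatives of any fixed order in $(\Delta,v)$, are bounded by $Ce^{C|v|}$. Since $\sum_bw_b\bar b=0$, we have $N-1=O(\Delta)$ and $Z_x-N=O(\sqrt\Delta)$ in every fixed $L^q$ norm.

At $\chi=1$, we have $\E Z_x=1$ and $\E Z_xZ_b=e^{\Delta\bar x\cdot\bar b}$. Using $1/N=2-N+(N-1)^2/N$, we get
\[
\Gamma(1)-1=-\E[(Z_x-N)N]+O(\Delta^{5/2})=-\frac{\Delta^2}2\big(\bar x^\top\Sigma\bar x-\tr\Sigma^2\big)+O(\Delta^{5/2}).
\]
The heat equation gives
\[
\Gamma'(\chi)=\frac\Delta2\,\E\tr\nabla^2(Z_x/N)=\frac\Delta2\big(|\bar x|^2-\tr\Sigma+O(\sqrt\Delta)\big).
\]
Substituting $\chi=1+\theta h_j+O(h^2)$ and $\Delta=t_j(h_j+O(h^2))$ yields
\begin{equation}\label{eq:local}
\Gamma(e^{\theta h_j})=1+h_j\Delta_jF_x(t_j,y)+O\big(\Delta_j(hT)^{3/2}\big).
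\end{equation}
Initially, $\E_\QQ\ell_x(t_0,Y_{t_0})=1+O(\sqrt{t_0})=1+O(h^{3/2})$. Since $|F_x|\lesssim T$, iterating \eqref{eq:local} gives
\begin{equation}\label{eq:mass}
\E_\QQ\ell_x(t_j,Y_{t_j})=1+O(hT^2)\qquad(j\le j_*).
\end{equation}

\textbf{Step 2: The output is decided by time $t_{j_*}$.} We have
\[
\sqrt{w_bw_{b'}}=\sqrt{p(b)p(b')}\,e^{-t|b-b'|^2/8}\,\ell_{(b+b')/2}.
\]
By \eqref{eq:mass} and Markov's inequality, with $\QQ$-probability $1-O(e^{-\delta^2T/16})$ all products $w_bw_{b'}$ with $b\ne b'$ are at most $e^{-\delta^2T/8}$ at time $t_{j_*}$. On this event, the action $b$ of largest weight has $X^{b'}:=\log(w_b/w_{b'})\ge\delta^2T/10$ for all $b'\ne b$.

As long as all $X^{b'}$ exceed $\delta^2T/20$, we have $|m-b|\lesssim e^{-\delta^2T/20}$. The next increment of $X^{b'}$ is then conditionally Gaussian, with variance $O(\Delta_j)$ and mean
\[
\Delta_j\big(|b-b'|^2/2+(b-b')\cdot(m-b)\big)\ge\Delta_j\delta^2/4.
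\]
For a small constant $c$, each $e^{-cX^{b'}}$ is therefore a supermartingale until one of the log-odds reaches $\delta^2T/20$ or less. By the maximal inequality, this ever happens with probability $O(e^{-c\delta^2T/20})$. Otherwise the sampler returns $b$, unless $|\sigma_1\xi_1|\ge\delta/4$, which has probability $O(e^{-c/h})$. For large $C_1$, we conclude that
\begin{equation}\label{eq:lock}
\big|\Smp(p)(a)-p(a)\,\E_\QQ\ell_a(t_{j_*},Y_{t_{j_*}})\big|\le e^{-3\Lambda}.
\end{equation}
Taking $\Lambda=h^{-1/5}$ and using \eqref{eq:mass} proves the last claim of the theorem. From now on, $\Lambda=\lambda+\log(1/h)$, so the right side of \eqref{eq:lock} is at most $h^3p(a)$.

\textbf{Step 3: Change of measure.} Let $\rho_j$ be the density of $(Y_{t_0},\dots,Y_{t_j})$ under $\QQ$ relative to $\PP$. For every bounded function $\varphi$ of this path, $\E_\QQ[\ell_a\varphi]=\E_a[\rho_j\varphi]$. In particular, $\E_a\rho_j=1+O(hT^2)$ for $j\le j_*$.

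Write $\phi_\Delta$ for the density of $\mathcal N(0,\Delta I)$. In the notation of Step 1, the transition densities under $\QQ$ and $\PP$ are $\phi_{\chi\Delta}(v)$ and $\phi_\Delta(v)N(v)$. Under $\PP_a$, conditionally on the past, $v\sim\mathcal N(\Delta\bar a,\Delta I)$. Hence
\[
\E\log\frac{\phi_{\chi\Delta}(v)}{\phi_\Delta(v)}\ge\frac d2\Big(1-\frac1\chi-\log\chi\Big)\ge-Ch_j^2,\qquad
\E\log N(v)\le\log\sum_bw_be^{\Delta\bar a\cdot\bar b}\le C\Delta^2.
\]
The same calculation bounds the contribution of the initial law below by $-Ct_0$. Moreover, $\sum_{j<j_*}h_j^2\lesssim h\log(2T/t_0)\lesssim hT$ and $\sum_{j<j_*}\Delta_j^2\lesssim hT^2$. Thus $\E_a\log\rho_j\ge-ChT^2$. The inequality $(\sqrt\rho-1)^2\le\rho-1-\log\rho$ and Cauchy--Schwarz now give
\begin{equation}\label{eq:tv}
\E_a|\rho_j-1|\lesssim\sqrt h\,T.
\end{equation}

\textbf{Step 4: Summation.} Telescoping \eqref{eq:local}, and using \eqref{eq:mass}--\eqref{eq:tv}, gives
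\[
\frac{\Smp(p)(a)}{p(a)}=1+\sum_{j<j_*}h_j\Delta_jf(t_j)+O(h^{3/2}T^3).
\]
The function $F_a$ is polynomial in $w$ and affine in $t$. By Lemma \ref{lem:post}(i), $f$ is therefore $O(T)$-Lipschitz on $[0,2T]$. Lemma \ref{lem:post}(ii) controls its tail, so
\[
\sum_{j<j_*}\Delta_jf(t_j)=\int_0^\infty f(t)\,dt+O(hT^3).
\]
Step 5 shows that the integral equals $D(p,a)$. Taking logarithms costs $O(h^2T^4)=O(h^{3/2}T^3)$, which proves the claim for geometric schedules.

For a general schedule, replacing $h_j$ by $h$ costs at most
\[
Ch\int_0^\infty\frac{|f(t)|}{1+t}\,dt+O(h^2T^3).
\]
Since $|F_a|\lesssim(1-w_a)+t\tr\Sigma$, Lemma \ref{lem:post} bounds this integral by $C\sqrt{1+\lambda}$. Finally, $h^{1/2}T^3\lesssim\sqrt{1+\lambda}$ when $\lambda\le h^{-1/5}$.

\textbf{Step 5: Identifying the integral.} By Lemma \ref{lem:post}(i), $\log w_a$ has drift $|\bar a|^2/2$ under $\PP_a$. Integrating and using part (ii) gives
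\[
\int_0^\infty\E_a|\bar a|^2\,dt=2\lambda,
\]
which is a case of the mismatched estimation identity \cite{verdu}. Similarly, $t|\bar a|^2$ has drift $|\bar a|^2-2t\,\bar a^\top\Sigma\bar a+t\tr\Sigma^2$, and its mean vanishes at $0$ and at infinity. Therefore
\[
\int_0^\infty t\,\E_a[\bar a^\top\Sigma\bar a]\,dt=\lambda+\frac12\int_0^\infty t\,\E_a\tr\Sigma^2\,dt.
\]
Substituting both identities into $2F_a=\theta|\bar a|^2-\theta\tr\Sigma-t\,\bar a^\top\Sigma\bar a+t\tr\Sigma^2$ gives $\int_0^\infty f=D(p,a)$. \qed

\subsection{Proof of Proposition \ref{prop:two}}
After rescaling space and time, the two actions are at distance $1$. Under $\PP$, the weight $w=w_a$ is a diffusion started at $x$, with generator $\mathcal L=\frac12w^2(1-w)^2\partial_w^2$. Put
\[
\psi(w)=w(1-w)(1-2w),\qquad U(w)=-w\log w+(1-w)\log(1-w).
\]
Then $\mathcal LU=-\psi/2$ and $\mathcal L\psi=-3w(1-w)\psi$. Both functions vanish at $0$ and $1$, and $\E_\PP|\psi(w)|$ decays exponentially by Lemma \ref{lem:post}(ii). It follows that $\int_0^\infty\E_\PP\psi\,dt=2U(x)$. Integration by parts then gives $\int_0^\infty t\,\E_\PP[w(1-w)\psi]\,dt=\frac23U(x)$. By Step 5 above,
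\[
xD(p,a)=\int_0^\infty\E_\PP[wF_a]\,dt=\frac12\int_0^\infty\E_\PP\big[(\theta-tw(1-w))\psi(w)\big]dt=\Big(\theta-\frac13\Big)U(x).\qquad\square
\]

\subsection{Proof of Proposition \ref{prop:rare}}
Let $I=\frac14\int_0^\infty t\,\E_a\tr\Sigma_t^2\,dt$. By Theorem \ref{thm:exp}, $D(p,a)/L=(\theta-\frac12)E_a+I/L+o(1)$.

\textbf{Step 1: Localization.} Suppose $e_b$ lies strictly above the envelope on a compact set of values of $u$. By \eqref{eq:odds} and a Gaussian tail bound, $\E_aw_b(Lu)$ is then exponentially small in $L$, uniformly on that set. By Lemma \ref{lem:post}(ii), times beyond a large multiple of $L$ contribute $o(1)$ to $I$. The remaining contributions come from critical windows of the kind studied in \cite{lichen}.

\textbf{Step 2: Proof of (i).} The breakpoints are $u_j=(E_{b_j}-E_{b_{j-1}})/\mu_j$. Fix a small $\varepsilon>0$. By Step 1 and \eqref{eq:pairs}, times outside the windows $|t/L-u_j|\le\varepsilon$ contribute $o(1)$ to $I$. In window $j$, up to an error of exponentially small mean,
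\[
\tr\Sigma_t^2=|b_j-b_{j-1}|^4\,\sig'(X_t)^2,\qquad X_t=\log(w_{b_j}/w_{b_{j-1}}).
\]
The process $X$ is a Brownian motion with constant variance rate and drift $\mu_j>0$, started at $-L(\mu_ju_j+o(1))$. Its expected occupation density equals $1/\mu_j$ above its starting point and is smaller below it. Hence
\[
\int_0^\infty\E_a\sig'(X_t)^2\,dt\to\frac1{\mu_j}\int_{\mathbb R}\sig'(z)^2\,dz=\frac1{6\mu_j}.
\]
Outside window $j$, $|\E_aX_t|$ is at least a positive multiple of $L+t$, so those times contribute $o(1)$ to this integral. Letting $L\to\infty$ and then $\varepsilon\to0$ gives $I/L\to\sum_ju_j|b_j-b_{j-1}|^4/(24\mu_j)$, as claimed.

\textbf{Step 3: Proof of (ii).} Translate so that $a=0$. Among the actions with $E_b=0$, let $\mathcal B$ contain those nearest to $a$, and let $\kappa$ be their squared norm. The envelope has one breakpoint, $u_*=2/\kappa$. Fix $\varepsilon\in(0,u_*)$ and consider the window $|t/L-u_*|\le\varepsilon$. There, all weights outside $\mathcal B\cup\{a\}$ have exponentially small mean. Up to such errors, $|m|^2\le\kappa(\sum_{b\in\mathcal B}w_b)^2$. The summands of \eqref{eq:pairs} are positive semidefinite, so, again up to such errors,
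\begin{equation}\label{eq:ties}
\tr\Sigma^2\ge\kappa^2\sum_{b\in\mathcal B}w_a^2w_b^2\ge\kappa\,w_a^2|m|^2-\kappa^2\sum_{b\ne b'\in\mathcal B}w_a^2w_bw_{b'}.
\end{equation}
Lemma \ref{lem:post}(i) gives $\frac d{dt}\E_aw_a^2=3\E_a[w_a^2|m|^2]$. By Step 1, $\E_aw_a^2$ rises from $o(1)$ to $1-o(1)$ across the window. So the mean of the first term on the right of \eqref{eq:ties} integrates to $\kappa/3+o(1)$.

For the other terms, put $X=\log(w_b/w_{b'})$ and $X'=\log(w_a^2/(w_bw_{b'}))$. The product of two numbers in $(0,1]$ is at most the smaller divided by the larger. Hence $w_a^2w_bw_{b'}\le e^{-|X|/2}e^{-|X'|/2}$. By \eqref{eq:odds}, up to additive constants,
\[
X_t=(b-b')\cdot W_t,\qquad X'_t=\kappa t-(b+b')\cdot W_t.
\]
These processes are independent because $|b|=|b'|$. In the window, $\E_ae^{-|X_t|/2}=O(L^{-1/2})$. The occupation bound gives $\int_0^\infty\E_ae^{-|X'_t|/2}dt\le4/\kappa$. These terms therefore integrate to $o(1)$.

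We obtain $\liminf I/L\ge(u_*-\varepsilon)\kappa/12$, which tends to $1/6$ as $\varepsilon\to0$. \qed

\subsection{Supporting Details}
\begin{lemma}\label{lem:post}
Let $\lambda=\lambda_p(a)$. The following hold under $\PP_a$.
\begin{itemize}
\item[(i)] $dw_b=w_b\,\bar b\cdot(dW_t+\bar a\,dt)$ and $dm=\Sigma(dW_t+\bar a\,dt)$.
\item[(ii)] $\E_a(1-w_a)\le\E_a\log(1/w_a)\lesssim e^{-\delta^2t/16}$ for $t\ge8\lambda/\delta^2$.
\item[(iii)] $\int_0^\infty\E_a\tr\Sigma_t\,dt\lesssim\sqrt{1+\lambda}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is It\^o's formula. For (ii), use $\log(1+x)\le\sqrt x$ and \eqref{eq:odds}:
\[
\E_a\log\frac1{w_a}\le\sum_{b\ne a}\E_a\sqrt{\frac{w_b}{w_a}}=\sum_{b\ne a}\sqrt{\frac{p(b)}{p(a)}}\,e^{-t|b-a|^2/8}\le|\A|\,e^{\lambda/2-\delta^2t/8}.
\]
For (iii), note that $w_bw_{b'}\le e^{-|\log(w_b/w_{b'})|}$. For $b\ne b'$, the log-odds is Gaussian with variance at least $\delta^2t$. Thus $\E_a\tr\Sigma_t\lesssim t^{-1/2}$ by \eqref{eq:pairs}. Integrate this bound up to $8(1+\lambda)/\delta^2$, and use (ii) afterwards.
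\end{proof}

\begin{lemma}\label{lem:sch}
Let $h=c''\log H/H$, $\beta_1=H^{-c'}$, and $\beta_{\tau+1}=h\min\{\beta_1(1+h)^\tau,1\}$, as in \cite[Appendix B]{zbl}. If $c'\ge1$ and $c''\ge c'+3$, then Assumption \ref{as:sch} holds for large $H$, with $c_0$ depending only on $c'$ and $c''$.
\end{lemma}
\begin{proof}
For $\tau=H-j\ge2$, we have $1-e^{-h_j}=\beta_\tau/(1-\bar\alpha_\tau)$ and $1/(1+t_j)=1-\bar\alpha_\tau$. With $R_\tau=\sum_{l\le\tau}\beta_l$, we also have $1-e^{-R_\tau}\le1-\bar\alpha_\tau\le R_\tau$.

While $\beta_1(1+h)^{\tau-1}\le1$, we get $R_\tau=\beta_1((1+h)^\tau-h)\le2$ and $\beta_\tau/R_\tau=h(1+O(h))$. Hence $h_j=h(1+O(h+1-\bar\alpha_\tau))$. Afterwards, $\beta_\tau=h$ and $1-\bar\alpha_\tau\ge1/3$, which gives the same estimate.

Finally, $t_{H-1}=H^{c'}-1$. The first regime lasts $c'\log H/\log(1+h)+O(1)$ steps, so $\log(1/t_0)=(c''-c')\log H+O(1)$.
\end{proof}

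\section{Theoretical Results for Section \ref{sec:phases}}
Write $\pi=\pi^{k-1}$, $p=p^k$, and $\pi'=\pi^k$. Assumption \ref{as:B} gives $|\lambda_p(a)-\lambda_\pi(a)|\le Bh$. When $\lambda_p(a)\le h^{-1/5}$, Theorem \ref{thm:exp} gives
\begin{equation}\label{eq:epoch}
\lambda_{\pi'}(a)=\lambda_p(a)-hD(p,a)+O\Big(h\sqrt{1+\lambda_p(a)}\Big).
\end{equation}
In particular, such a surprisal changes by at most $1$ during the epoch. Any fixed multiple of $B$ is below $h^{-1/5}/2$ for small $h$.

\subsection{Proof of Theorem \ref{thm:third}}
\textbf{Step 1: Part (a).} Let $L=\min\{\lambda_{k-1},h^{-1/5}/2\}$, and suppose $L\ge CB$. By induction, it suffices to show that $\lambda_{\pi'}(a)\ge(1+ch)L$ for each $a\ne b$.

If $\lambda_p(a)\ge L+2$, the last claim of Theorem \ref{thm:exp} gives $\pi'(a)\le2e^{-L-2}+e^{-2L}\le e^{-L-1}$. This is enough, since $chL\le1$.

Otherwise $|\lambda_p(a)-L|\le2$, and every action other than $b$ has surprisal at least $L-1$ under $p$. Along any sequence of such distributions with $L\to\infty$, a subsequence has $E_b=0$, $E_a=1$, and all other $E_{b'}\ge1$. Its envelope is simple and has one jump, so Proposition \ref{prop:rare}(i) applies. Therefore $D(p,a)/L\to\theta-1/3$, uniformly over such distributions. For large $C$, \eqref{eq:epoch} gives
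\[
\lambda_{\pi'}(a)\ge L-Bh+\tfrac12\big(\tfrac13-\theta\big)hL\ge(1+ch)L.
\]

\textbf{Step 2: Actions just above a gap.} Let $\theta>1/3$. There are constants $\varepsilon\in(0,1)$ and $L_*$ with the following property. Suppose $\lambda_p(a)\ge L_*$, and every $b$ satisfies either $\lambda_p(b)\le\varepsilon\lambda_p(a)$ or $\lambda_p(b)\ge(1-\varepsilon)\lambda_p(a)$. Then
\begin{equation}\label{eq:gap}
D(p,a)\ge\tfrac12\big(\theta-\tfrac13\big)\lambda_p(a).
\end{equation}
Indeed, counterexamples with $\varepsilon\to0$ and $L_*\to\infty$ would have a subsequence contradicting Proposition \ref{prop:rare}(ii).

\textbf{Step 3: Part (b).} The rarest action need not gain probability, so we control all order statistics together. Put $L_j=(4/\varepsilon)^jL$. Say that a policy has \emph{level} $L$ if, for each $j\le|\A|$, at least $j$ actions have surprisal at most $L_j$. Suppose $\pi$ has level $L\ge CB$, with $L_{|\A|}\le h^{-1/5}/2$. We claim that $\pi'$ has level $(1-ch)L$.

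Order the actions by increasing $\lambda_\pi$, and fix $j$. Any action with $\lambda_\pi\le L_j-2$ ends the epoch with surprisal at most $L_j-1\le(1-ch)L_j$. This covers the first $j-1$ actions. It remains to treat the $j$th action $a$ when $\lambda_\pi(a)\in(L_j-2,L_j]$.

Under $p$, the earlier actions have surprisal at most $\varepsilon L_j/4+1$, and the later ones at least $L_j-3$. So \eqref{eq:gap} applies. For large $C$, \eqref{eq:epoch} gives
\[
\lambda_{\pi'}(a)\le L_j+Bh-\tfrac14\big(\theta-\tfrac13\big)hL_j\le(1-ch)L_j.
\]
This proves the claim. By induction, $\pi^k$ has level $\max\{CB,(1-ch)^k\Lambda_0\}$. Taking $j=|\A|$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:half}}
\textbf{Step 1: Part (a).} After the stated number of epochs, Theorem \ref{thm:third}(b) bounds all surprisals by $CB$. The middle term of \eqref{eq:D} is nonnegative. Hence, with $\lambda=\lambda_p(a)$,
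\begin{equation}\label{eq:noloss}
\log\frac{\Smp(p)(a)}{p(a)}\ge h\Big(\big(\theta-\tfrac12\big)\lambda-C\sqrt{1+\lambda}\Big)\ge-C\zeta h.
\end{equation}
Hoeffding's lemma gives $\log\E_\pi e^g\le\E_\pi g+(Bh)^2/8$, and $(Bh)^2\le h$. Therefore
\[
\log\frac{\pi_i^{l+1}(a|s)}{\pi_i^l(a|s)}\ge\frac{\eta}{1-\gamma}\bar A_i^{\pi^l}(s,a)-C\zeta h.
\]
Summed over a window, the left side is at most $CB$. This proves \eqref{eq:window}.

If the policies converge, let $K\to\infty$, use continuity of $\bar A_i^\pi$ in $\pi$, and apply \eqref{eq:pdl}. If $n=1$, average \eqref{eq:window} over the occupancy measure of a fixed optimal policy and apply \eqref{eq:pdl}.

\textbf{Step 2: Part (b) for $\theta<1/3$.} Take two actions with rewards $0$ and $1$. Give the better action initial surprisal in $(CB,2CB)$, with $C\ge1$ as in Theorem \ref{thm:third}(a). Its probability then stays below $1/2$.

The DDPL map extends continuously to the closed simplex and maps the interval $[0,e^{-CB}]$ of such probabilities into itself. It therefore has a fixed point there, possibly the deterministic policy.

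\textbf{Step 3: A chain for $1/3<\theta<1/2$.} Let $\A=\{0,1,\dots,q\}\subset\mathbb R$ and $E^*_a=a$. Consider vectors $E$ near $E^*$ with $E_0=0$. For a target $a\ge1$ and $j\le a$, the lines $j-1$ and $j$ cross at $(E_j-E_{j-1})/(a-j+\frac12)$. These points increase strictly with $j$. The lines with $j>a$ lie strictly above line $a$. The envelope is therefore simple and visits $0,1,\dots,a$. By Proposition \ref{prop:rare}(i), uniformly on a small compact neighborhood of $E^*$,
\[
\frac{D(p,a)}L\to\mathcal D_a(E):=\sum_{j=1}^a(E_j-E_{j-1})\Big(\theta-\frac12+\frac1{6(2a-2j+1)^2}\Big).
\]
The linear map $\mathcal D$ is lower triangular, and each diagonal entry is $\theta-1/3>0$.

Put $d_a=\mathcal D_a(E^*)$ and $d_0=0$. Since $d_q\le q(\theta-\frac12)+\frac14$, we can fix $q$ with $d_q<0$. Let $\omega=\max_ad_a-\min_ad_a$, and define
\[
r(a)=\frac{\max_jd_j-d_a}{\omega}\in[0,1].
\]
Action $q$ is better than action $0$ by $|d_q|/\omega$.

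\textbf{Step 4: An invariant box.} Let $L=B/\omega$, so that $g(a)-g(0)=-hLd_a$. Describe $\pi$ by the coordinates $E_a=\lambda_\pi(a)/L$ for $a\ge1$, and consider a small box $|E_a-a|\le\varepsilon_a$. Below, $o(1)$ refers to $B\to\infty$, uniformly over the box and over $h\le B^{-6}$.

In the box, $\pi(0)=1-o(1)$, so $\log\E_\pi e^g=g(0)+o(hL)$. By \eqref{eq:epoch}, one epoch maps $E$ to $E'$ with
\[
E'_a=E_a+hd_a-h\mathcal D_a(E)+o(h)=E_a-h\mathcal D_a(E-E^*)+o(h).
\]
Consequently,
\[
|E'_a-a|\le\big(1-h(\theta-\tfrac13)\big)\varepsilon_a+Ch\sum_{j<a}\varepsilon_j+o(h).
\]
Choose the constants $\varepsilon_a>0$ so that $C\sum_{j<a}\varepsilon_j\le\frac12(\theta-\frac13)\varepsilon_a$ for all $a$. The box is then invariant for large $B$. Every policy in it has Nash gap at least $|d_q|/\omega-o(1)$. The DDPL map is continuous, so the box contains a fixed point by Brouwer's theorem. \qed

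\subsection{Proof of Theorem \ref{thm:multi}}
Let $x_i=\pi_i(1)$. Write $\Phi(y)$ for the probability that the sampler returns $1$ when $p(1)=y$. One epoch is
\[
\logit y_i=\logit x_i+\eta\,\partial_iJ(x),\qquad x_i'=\Phi(y_i).
\]
For $z=\logit y$, put $G(z)=-U(y)/(y(1-y))$, with $U$ as in the proof of Proposition \ref{prop:two}. Since $U(1-y)=-U(y)$, Theorem \ref{thm:exp} and Proposition \ref{prop:two} give, for $|z|\le h^{-1/5}/2$,
\begin{equation}\label{eq:logit}
\logit\Phi(y)=z-h\big(\theta-\tfrac13\big)G(z)+O\big(h\sqrt{1+|z|}\big).
\end{equation}
For a geometric schedule, the error is $O(h^{3/2}(|z|+\log(1/h))^3)$. The function $G$ is odd, with $G'(0)>0$ and $G(z)=z+O(1)$. It is positive for $z>0$, because $U$ is strictly convex on $[\frac12,1]$ and vanishes at both ends. Thus $cz\le G(z)\le Cz$ for $z\ge0$.

\textbf{Step 1: A potential for part (a).} Under \eqref{eq:chain}, the log-odds $X=\log(w_1/w_0)$ evolves by
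\[
X\mapsto X+\Delta_j\big(\sig(X)-\tfrac12\big)+\text{noise}.
\]
This map is increasing in $X$, and the final decision is monotone in $X$. Coupling the noise shows that $\Phi$ is nondecreasing.

By Theorem \ref{thm:third}(b), all iterates satisfy $|\logit x_i|\le CB$. On this interval, let $\Psi(x)=\logit\inf\{y:\Phi(y)\ge x\}$. By \eqref{eq:logit}, $|\Psi-\logit|\lesssim hB=\eta$. Following Hopfield's use of an inverse response function \cite{hopfield}, define
\[
\mathcal V(x)=\eta J(x)-\sum_i\int_{1/2}^{x_i}\big(\Psi(u)-\logit u\big)\,du.
\]
Along the trajectory, $|\mathcal V|\lesssim n\eta$. Monotonicity gives $\int_{x_i}^{x_i'}\Psi\le(x_i'-x_i)\logit y_i$, and hence
\[
\eta\,\partial_iJ(x)(x_i'-x_i)-\int_{x_i}^{x_i'}(\Psi-\logit)\ge\int_{x_i}^{x_i'}(\logit u-\logit x_i)\,du\ge2(x_i'-x_i)^2.
\]
The function $J$ is multilinear with $|\partial_i\partial_jJ|\le2$, so its first-order Taylor remainder is at most $n|x'-x|^2$ in absolute value. Since $\eta\le1/n$, we obtain $\mathcal V(x')-\mathcal V(x)\ge|x'-x|^2$. Summing gives
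\begin{equation}\label{eq:path}
\sum_{k\ge0}|x^{k+1}-x^k|^2\lesssim n\eta.
\end{equation}

\textbf{Step 2: From windows to the Nash gap.} Proposition \ref{prop:two} gives $D(p,a)\ge(\theta-\frac13)(\lambda_p(a)-1)$. So the final bound in \eqref{eq:noloss} holds with $\zeta=1$. Since the start is uniform, \eqref{eq:window} follows for all $k\ge0$. Use it with window length $K'=\lceil B/h\rceil$. Advantages are $2$-Lipschitz in $\|x\|_1$, so
\[
\gap(\pi^k)\le\frac CB+2\sum_{l<K'}\|x^{k+l+1}-x^{k+l}\|_1.
\]
Now average over $k<K$. By Cauchy--Schwarz and \eqref{eq:path}, the second term contributes at most $CK'n\sqrt{\eta/K}\lesssim n\sqrt{B^3/(hK)}$. This proves (a).

\textbf{Step 3: Slow coordination in part (b).} Let $C_*\ge1$ be a valid constant $C$ in Theorem \ref{thm:third}(a). For $0\le z\le2C_*B$, the geometric form of \eqref{eq:logit} shows that the sampler increases the log-odds $z$ by an amount in
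\begin{equation}\label{eq:range}
[-h^{4/3},\ Chz+h^{4/3}].
\end{equation}
The same holds with the two actions exchanged.

Agents $2,\dots,n$ have a common probability $x$ and common log-odds $z_k$, with $z_0=0$. For them, $\partial_iJ\in[x^{n-2}/2,x^{n-2}]$. Note that $2^{-n}$ is of order $B^{-2}$ and that $h/B\ge h^{7/6}$. Therefore $z_k$ increases by at least $ch/B$ per epoch until it exceeds $C_*B$. From then on, Theorem \ref{thm:third}(a) gives $1-x\le e^{-B}$ forever.

While $z_k\le1/n$, we have $x^{n-2}\lesssim B^{-2}$. By \eqref{eq:range},
\[
z_{k+1}+1/B\le(1+Ch)(z_k+1/B).
\]
Thus $z_k\le B^{-1/2}\le1/n$ during the first $c\log B/h$ epochs.

\textbf{Step 4: Agent $1$ commits first.} During those epochs, $\partial_1J=x^{n-1}/2-1/4\le-1/8$. By \eqref{eq:range}, agent $1$'s log-odds in favor of action $0$ grows by at least $Bh/10$ per epoch until it exceeds $C_*B$. This takes at most $10C_*/h+1$ epochs, which is less than $c\log B/h$ for large $B$. Theorem \ref{thm:third}(a) then gives $x_1\le e^{-B}$ forever.

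For all sufficiently large $k$, we therefore have both $x_1\le e^{-B}$ and $x^{n-1}\ge1-ne^{-B}\ge3/4$. Switching to action $1$ would gain agent $1$ at least $(1-e^{-B})/8\ge1/10$. \qed

\end{document}
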